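# Robust location for random convex sets: the price of translation and scale equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Aumann mean of random compact convex sets in $\mathbb R^d$ commutes with the Minkowski addition of a fixed set and with a change of unit in each coordinate. This paper determines how robust an estimator with both properties can be.

Consider $n$ observations from a law with variance $\sigma^2$ in the $L^2$ metric, a small contamination proportion $\varepsilon$ and a small failure probability $\alpha$. For $d\le2$ and $n\ge72\log(1/\alpha)$, the minimax error among such estimators has the usual order $\sigma(\sqrt{\log(1/\alpha)/n}+\sqrt\varepsilon)$. For $d\ge3$, it has order $\sigma(1/\sqrt{n\alpha}+\sqrt\varepsilon/\alpha)$ if $\alpha\ge2\varepsilon$, and it is infinite if $\alpha<\varepsilon/2$. The finite rate is attained by simply averaging a subsample.

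The best uniform breakdown point is $\lfloor(n+1)/2\rfloor/n$ for $d\le2$ and $1/n$ for $d\ge3$. For the Hausdorff metric and $d\ge3$, it remains $1/n$ when the changes of units are replaced by any linear group that does not consist of similarities of an inner product.

*Keywords:* random convex set, Aumann mean, equivariance, robustness, minimax rate, breakdown point

## 1. Introduction and motivation

Robust statistics for set-valued data looks for location measures that behave like the Aumann mean under the natural operations on sets, without sharing its sensitivity to extreme observations. For intervals, Sinova [1] studied M-estimators from this point of view. Under suitable conditions on the loss, they commute with the addition of a fixed interval and have breakdown point $\lfloor(n+1)/2\rfloor/n$. In general they depend on the measurement unit, and the search for scale equivariant versions was left open in [1].

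M-estimators were later extended to Hilbert spaces [2] and to $d$-dimensional fuzzy sets [3], and a scale equivariant version for fuzzy numbers was proposed in [4]. When $d\ge2$, however, each variable has its own unit, and equivariance under one common factor is not enough.

**Example 1.1.** Take the singletons at $(-1,0)$, $(1,0)$ and $(0,1)$. Their spatial median is $(0,1/\sqrt3)$. If the second variable is recorded in a unit ten times larger, the estimate becomes $(0,1)$ once it is converted back. For intervals, units cause no trouble if one takes the median of the support functions in each direction. Here this is not possible. That median equals $-1$ at $(1,-1)$ and at $(-1,-1)$, and $0$ at their sum, so it is not a support function.

The question is therefore whether *any* robust estimator commutes with Minkowski translations and with changes of units. For the two worst-case criteria defined in Section 2, the answer depends on the dimension:

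- on the line and in the plane, the two equivariances cost nothing in the minimax rate or in the uniform breakdown point;
- from dimension three on, no such estimator resists one outlier uniformly. Even without outliers, none improves by more than a constant factor on the Chebyshev bound for the sample Aumann mean.

The second conclusion contrasts with the theory for vectors. Chebyshev's bound is essentially sharp for the sample mean [5], but other estimators replace $1/\alpha$ by $\log(1/\alpha)$, also in Hilbert spaces [6, 7]. The closest earlier work is that of Chen and Cherapanamjeri [8]. They show that, for vectors and small contamination, even full affine equivariance costs only a factor of about $\sqrt d$.

The role of groups in breakdown theory is analyzed in [9]. Rigidity theorems that assume equivariance under singular maps are known for vectors [10] and for convex sets [11]; neither singular maps nor continuity are assumed here. Invariance under linear maps and Minkowski translations is also the first property required in [12] of a depth function for random convex sets.

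Section 2 fixes the notation and the criteria. Section 3 states the main results, and Section 4 presents the two constructions behind them. Section 5 contains some final remarks. Proofs are given in the Appendix.

## 2. Preliminary tools

### 2.1. Arithmetic and metrics

Let $\mathcal K_c(\mathbb R^d)$ be the space of nonempty compact convex sets. The support function of $K$ is $h_K(u)=\max_{x\in K}\langle x,u\rangle$. Support functions are exactly the convex homogeneous functions on $\mathbb R^d$, where *homogeneous* always means positively homogeneous of degree one. Moreover, $h_{K+L}=h_K+h_L$ and $h_{AK}=h_K\circ A^{\top}$ (see [13]).

Let $\|\cdot\|_p$ be the $L^p$ norm for the uniform probability on the unit sphere. The metrics of Vitale [14] are
$$\delta_p(K,L)=\|h_K-h_L\|_p,\qquad 1\le p\le\infty ,$$
and $\delta_\infty$ is the Hausdorff metric $d_H$.

### 2.2. Random sets and estimators

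If $X$ has law $P$ on $\mathcal K_c(\mathbb R^d)$ and $E\,d_H(X,\{0\})<\infty$, its Aumann mean $E_P$ is the set with support function $E\,h_X$ [15]. Its variance is $\sigma^2(P)=E\,\delta_2^2(X,E_P)$.

**Definition 2.1.** An estimator $T:\mathcal K_c(\mathbb R^d)^n\to\mathcal K_c(\mathbb R^d)$ is **translation equivariant** if
$$T(K_1+L,\dots,K_n+L)=T(K_1,\dots,K_n)+L\quad\text{for all }L\in\mathcal K_c(\mathbb R^d).$$
Given a subgroup $G$ of $GL(d)$, it is **$G$-equivariant** if, in addition, $T(AK_1,\dots,AK_n)=A\,T(K_1,\dots,K_n)$ for all $A\in G$.

Changes of units form the group $\mathcal D$ of positive diagonal matrices. Estimators need not be continuous, symmetric in their arguments, or weighted means.

### 2.3. Measures of robustness

An $\varepsilon$-contamination of $P$ is a law $(1-\varepsilon)P+\varepsilon Q$, with $Q$ arbitrary [16].

**Definition 2.2.** A number $r>0$ is **guaranteed** by a Borel estimator $T$ if
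$$\Pr\{\delta_2(T,E_P)>r\,\sigma(P)\}\le\alpha$$
whenever $P$ has finite variance and the $n$ observations are drawn independently from an $\varepsilon$-contamination of $P$. The **minimax error** $r_G(n,\alpha,\varepsilon)$ is the infimum of the numbers guaranteed by $G$-equivariant estimators, with $\inf\emptyset=\infty$.

**Definition 2.3.** The estimator $T$ **resists $k<n$ outliers** in $\delta_p$ if there is a constant $C$ such that
$$\delta_p(T(K_1,\dots,K_n),K_i)\le C\max_{j,j'\in I}\delta_p(K_j,K_{j'})$$
for every sample, every set $I$ of $n-k$ indices and every $i\in I$. Its **uniform breakdown point** is $k/n$, where $k\ge1$ is the least number of outliers that it does not resist.

This is the resilient averaging condition of [17], up to the value of the constant. The uniform breakdown point is a lower bound for the finite sample breakdown point [18] at every sample.

For $n\ge2$, no estimator resists $k=\lfloor(n+1)/2\rfloor$ outliers. Indeed, a sample can contain $n-k$ copies of each of two different sets, and the estimate would have to equal both.

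**Remark 2.1.** The following selection rule is classical [19]. For each observation, take the smallest closed $\delta_p$-ball centered at it that contains more than half of the sample. Select the first observation whose ball has the least radius.

Suppose that more than half of the sample lies within $\rho$ of a set $M$. Then the selected ball has radius at most $2\rho$ and contains one of these observations, so the estimate is within $3\rho$ of $M$. The rule is $G$-equivariant when $G$ consists of similarities, that is, of scalar multiples of orthogonal maps.

## 3. Optimal equivariant estimators of location

### 3.1. Minimax error

**Theorem 3.1.** *Let $\mathcal D\subseteq G\subseteq GL(d)$, $0<\alpha\le1/50$ and $0\le\varepsilon\le1/24$.*

*(a) Let $d\ge3$ and $n\ge1$. If $\alpha<\varepsilon/2$, then $r_G(n,\alpha,\varepsilon)=\infty$. If $\alpha\ge2\varepsilon$, then*
$$c_d\Big(\frac1{\sqrt{n\alpha}}+\frac{\sqrt\varepsilon}{\alpha}\Big)\le r_G(n,\alpha,\varepsilon)\le3\Big(\frac1{\sqrt{n\alpha}}+\frac{\sqrt\varepsilon}{\alpha}\Big),$$
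*where $c_d>0$ depends only on $d$. The upper bound is attained by the Aumann mean of the first $\min\{n,\lfloor\alpha/(2\varepsilon)\rfloor\}$ observations (all of them if $\varepsilon=0$). The lower bound also holds for $\alpha<2\varepsilon$.*

*(b) Let $d\le2$ and $n\ge72\log(1/\alpha)$. Then, up to absolute constant factors,*
$$r_G(n,\alpha,\varepsilon)\asymp\sqrt{\frac{\log(1/\alpha)}n}+\sqrt\varepsilon .$$
*The same holds in every dimension if $G$ is instead the group of similarities.*

Without contamination, the sample size needed for a given accuracy thus grows like $\log(1/\alpha)$ in the plane and like $1/\alpha$ in space.

With contamination and $d\ge3$, no finite error can be guaranteed with failure probability below $\varepsilon/2$, however large the sample is. The estimator that returns the first observation already guarantees a finite error for every failure probability above $\varepsilon$.

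### 3.2. Uniform breakdown point

**Theorem 3.2.** *Let $n\ge2$.*

*(a) For every $p\in[1,\infty]$, the largest uniform breakdown point in $\delta_p$ of a $\mathcal D$-equivariant estimator is $\lfloor(n+1)/2\rfloor/n$ if $d\le2$, and $1/n$ if $d\ge3$.*

*(b) Let $d\ge3$ and let $G$ be any subgroup of $GL(d)$. The largest uniform breakdown point in $d_H$ of a $G$-equivariant estimator is $\lfloor(n+1)/2\rfloor/n$ if $G$ consists of similarities of some inner product, and $1/n$ otherwise.*

The Hilbert space methodology of [1–3] starts by fixing a Euclidean structure. By part (b), this choice cannot be avoided for $d\ge3$ if translation equivariance and uniform robustness in $d_H$ are wanted. Allowing the unit of just one variable to change is already too much.

## 4. The two constructions

### 4.1. An *ad hoc* median in the plane

A homogeneous function on $\mathbb R^2$ will also be regarded as a function of the angle. A continuous function $h$ is a support function if and only if the distribution $h''+h$ is a nonnegative measure. This is the length measure of the set, and every finite nonnegative measure on the circle with barycenter $0$ arises in this way [13].

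Given a sample with support functions $h_1,\dots,h_n$, let $\mu$ be the largest measure below all the measures $h_i''+h_i$. Put
$$\mathcal C=\{g\text{ continuous}:\ g''+g\ge\mu\}.$$
For a set $I$ of indices, write $H_I=\max_{i\in I}h_i$ and $\Delta_I=H_I-\min_{i\in I}h_i$. Let
$$\mathcal R=\{\pm\operatorname{diag}(1,-1),\ \pm\operatorname{diag}(3,-1),\ \pm\operatorname{diag}(-1,3)\}.$$

**Definition 4.1.** For $0\le k<n$ and $\gamma\ge0$, set
$$\tau_I(u)=\gamma\max_{R\in\mathcal R}\Delta_I(Ru),\qquad F=\min_{|I|=n-k}(H_I+\tau_I).$$
The estimate $T_{k,\gamma}$ is the set whose support function is the greatest $g\in\mathcal C$ with $g\le F$, if there is one.

**Proposition 4.1.** *(i) If $2k<n$, then $T_{k,2}$ exists for every sample and is Borel and $\mathcal D$-equivariant. There is an absolute constant $C$ such that*
$$\delta_p(T_{k,2},K_i)\le C\,\|\Delta_{I_0}\|_p$$
*for all $p\in[1,\infty]$, all sets $I_0$ of $n-k$ indices and all $i\in I_0$.*

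*(ii) If $3k<n$, then $T_{k,0}$ exists for every sample and is Borel and $GL(2)$-equivariant. In every direction, its support value lies between the $(k+1)$-th smallest and the $(k+1)$-th largest of the sample support values.*

Removing the common part of length measures is an idea from the theory of minimal pairs of convex sets [20]. Such pairs are unique up to translation in the plane, but not in space [21]. For $\gamma=0$, the bound $F$ and the use of Helly's theorem follow the construction of halfspace depth regions [22]. The correction $\tau_I$ is what allows every $k<n/2$.

### 4.2. The obstruction in higher dimensions

Translation equivariance looks harmless, but the estimate must remain convex when a common summand is removed from the data. This has the following consequence.

**Lemma 4.2.** *Let $d\ge3$, and let $M,K_1,\dots,K_N\in\mathcal K_c(\mathbb R^d)$ be such that the functions $f_j=h_{K_j}-h_M$ are $C^2$ outside the origin. Evaluate a translation equivariant estimator $T$ at any sample with values in $\{K_1,\dots,K_N\}$, and put $g=h_T-h_M$. If all the $f_j$ are affine on a segment that does not contain the origin, then $g$ is convex on that segment.*

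In dimension three there is room for a binary tree of such segments without crossings. Convexity inequalities can then be propagated along the tree, in the spirit of bi-martingales [23].

Let $N\ge2$ be a power of two. The *blocks* are $O=\{1,\dots,N\}$ and the intervals obtained from it by repeated halving. The halves of a block $J$ with $|J|\ge2$ are denoted by $J^-$ and $J^+$. A singleton $\{l\}$ is abbreviated to $l$.

**Proposition 4.3.** *Let $d\ge3$ and $\eta>0$. There are even homogeneous functions $\varphi_1,\dots,\varphi_N$, smooth outside the origin, together with vectors $v_J$ and matrices $D_J\in\mathcal D$ indexed by the blocks, that have the properties below. Write*
$$f_j=\varphi_j-\frac1N\sum_i\varphi_i,\qquad \|f\|_{p,J}=\|f\circ D_J\|_p .$$
*Let $M$ be a centered ball so large that each $h_M+f_j$ is the support function of a set $K_j$. The constant $C$ depends only on $d$.*

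*(i) $\varphi_j(v_l)$ equals $1$ if $j=l$, and $0$ otherwise.*

*(ii) $\|\varphi_j\|_{\infty,J}\le\eta$ for $j\notin J$, and $\|\varphi_j\|_{2,J}\le C$ for $j\in J$.*

*(iii) Let $g$ be as in Lemma 4.2, and put $e(J)=\frac12(g(v_J)+g(-v_J))$. Then*
$$e(O)\ge0,\qquad e(J)\le e(J^-)+e(J^+),\qquad |e(J)-f(v_J)|\le C\|g-f\|_{1,J}$$
*for every convex combination $f$ of $f_1,\dots,f_N$.*

In the units given by $D_l$, all the sets except $K_l$ almost coincide. A robust estimator should therefore discard $K_l$, which makes $e(l)$ close to $-1/N$. This cannot happen for every $l$, since $\sum_le(l)\ge0$. The intermediate blocks turn this conflict into the sharp bound of Theorem 3.1(a).

## 5. Concluding remarks

The program of [1], a robust substitute for the Aumann mean that is translation and scale equivariant, can be carried out for planar convex sets with a separate unit for each variable. Under the criteria of Section 2, it cannot be carried out in any higher dimension. The obstruction already appears for finitely supported laws on smooth, centrally symmetric bodies.

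The negative results are worst-case statements. They do not exclude good behavior under a restricted model, such as random boxes. Nor do they exclude a high finite sample breakdown point at a fixed sample, where the bias need not be controlled by the diameter of the clean data.

Two questions remain open. The first is the order of the minimax error for $d\ge3$ and $\varepsilon/2\le\alpha<2\varepsilon$. The second is whether Theorem 3.2(b) also holds for $\delta_p$ with $p<\infty$.

## Appendix A: Proofs

### Proof of Proposition 4.1

*Step 1: reduction to a nonemptiness statement.* A continuous homogeneous function $f$ is convex on a sector of angle at most $\pi$ if and only if $f''+f\ge0$ in its interior. On such a sector, choose $g_\mu$ with $g_\mu''+g_\mu=\mu$. Membership in $\mathcal C$ means that $g-g_\mu$ is convex on every such sector. Hence $\mathcal C$ is closed under maxima and uniform limits.

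The members of $\mathcal C$ below $F$ are support functions of uniformly bounded sets, so they form a compact family. If this family is nonempty, the member with the largest integral is its greatest element.

Equivalently, $g\in\mathcal C$ if and only if, on every sector, $g-f$ is convex for each continuous homogeneous $f$ that makes all the $h_i-f$ convex there. This description commutes with linear changes of variable and with the addition of a support function. The same is true of $F$, for all invertible matrices if $\gamma=0$ and for diagonal ones if $\gamma=2$. The equivariance claims follow.

The measure $\mu$ is a Borel function of the sample. The estimate thus uniquely maximizes a continuous function over the compact section of a Borel set, and it is Borel by [24, Corollary 1].

*Step 2: an elementary fact.* Let $u_1+u_2+u_3=0$, with all coordinates nonzero. We claim that, after relabeling,
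$$u_2+\nu u_1=\kappa Ru_1\quad\text{for some }\nu\in[0,1],\ \kappa\in[0,2],\ R\in\mathcal R.\tag{1}$$

Let $B((x,y),(x',y'))=xy'+x'y$. Two of the three numbers $B(u_i,u_j)$, $i<j$, have a nonnegative product. Relabel so that they are $B(u_1,u_2)$ and $B(u_1,u_3)$. This condition and (1) are invariant under invertible diagonal maps and under the exchange of coordinates. We may therefore assume that
$$u_1=(1,1),\qquad u_2=(\kappa,-\kappa)-\nu(1,1),\qquad\kappa\ge0 .$$
The sign condition reads $4\nu(1-\nu)\ge0$, so $\nu\in[0,1]$. If $\kappa\le2$, then (1) holds with $R=\operatorname{diag}(1,-1)$.

If $\kappa>2$, put $a=1/(\kappa-\nu)$ and $b=1/(\kappa+\nu)$. Then $b\le a\le3b$ and $b<1/2$. Since $u_1=\operatorname{diag}(a,-b)u_2$,
$$u_1+\frac{3b-a}4\,u_2=\frac{a+b}4\operatorname{diag}(3,-1)\,u_2 .$$
This is (1) with $u_1$ and $u_2$ exchanged.

*Step 3: existence.* Write $\int u\,d\mu(u)=-cw$, with $c\ge0$ and $|w|=1$. Adding to $\mu$ an atom of mass $c$ at $w$ gives the length measure of a set. Its support function $h_*$ belongs to $\mathcal C$.

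Each $\psi_i=h_i-h_*$ is convex on every sector of angle at most $\pi$ that does not have $w$ in its interior. In particular, some linear function supports $\psi_i$ locally at $-w$. By convexity on the two half-planes bounded by $\mathbb Rw$, it lies below $\psi_i$ everywhere. Consequently,
$$\psi_i(u_1)+\psi_i(u_2)+\psi_i(u_3)\ge0\quad\text{whenever }u_1+u_2+u_3=0.\tag{2}$$

It suffices to find $x$ with $h_*+\langle x,\cdot\rangle\le F$. By Helly's theorem and Farkas' lemma, such a point exists if
$$\Sigma:=\sum_{m=1}^3(F-h_*)(u_m)\ge0\quad\text{whenever }u_1+u_2+u_3=0 .$$
Let $I_m$ attain the minimum in $F(u_m)$. If $3k<n$, the three sets $I_m$ have a common index, and (2) gives $\Sigma\ge0$.

Now let $2k<n$ and $\gamma=2$. By continuity, we may assume that the $u_m$ are pairwise independent and have nonzero coordinates. Label them so that (1) holds. Exchanging $u_2$ and $u_3$ preserves (1), with $1-\nu$ and $-R$ in place of $\nu$ and $R$. We may thus also assume that $w$ is not interior to the sector spanned by $u_1$ and $u_2$.

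Put $v=u_2+\nu u_1$, and choose $j\in I_1\cap I_2$ and $i\in I_1\cap I_3$. By convexity on that sector and by (2),
$$\begin{aligned}\Sigma&\ge[\nu\psi_j(u_1)+\psi_j(u_2)]+[(1-\nu)\psi_i(u_1)+\psi_i(u_3)]+\tau_{I_1}(u_1)\\&\ge\psi_j(v)-\psi_i(v)+\tau_{I_1}(u_1)\\&\ge-\kappa\Delta_{I_1}(Ru_1)+\tau_{I_1}(u_1)\ge0 .\end{aligned}$$

*Step 4: the contact set.* For $\lambda>0$, let $g$ be the greatest member of $\mathcal C$ below $F+\lambda|\cdot|$. As $\lambda\downarrow0$, it decreases uniformly to the support function of the estimate. Call *gaps* the components of the set of directions where $g<F+\lambda|\cdot|$.

On a gap, $g''+g=\mu$. Otherwise, replacing $g-g_\mu$ on a short arc by its linear interpolant would contradict maximality. No gap contains a closed half-circle, since a small nonzero linear function could then be added to $g$. Hence every gap has angle at most $\pi$, and every $h_i-g$ is convex on the closed sector of the gap.

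Let $u_1,u_2$ be the endpoints of a gap, and let $I_1,I_2$ attain the minimum in $F$ there. For $i\in I_1\cap I_2$,
$$(h_i-g)(u_m)\le-\tau_{I_m}(u_m)-\lambda|u_m|<0,\qquad m=1,2.\tag{3}$$
By convexity, the angle of the gap is less than $\pi$, and $h_i\le g$ throughout the gap.

In every direction, therefore, at least $n-2k$ of the $h_i$ are at most $g$. For $\gamma=0$, the function $F$ is the $(k+1)$-th largest of the $h_i$. Letting $\lambda\to0$ proves (ii).

*Step 5: the bound in (i).* Let $U$ be the closed set of directions where $\min_{i\in I_0}h_i\le g$. It contains every contact direction, because any two sets of $n-k$ indices intersect. We first show that the components of its complement have angle at most $7\pi/8$.

Consider a gap of larger angle. Exchanging coordinates if necessary, its endpoints lie within $3\pi/8$ of opposite horizontal directions. Rescale and label them as $u_1=(\pm1,a)$ and $u_2=(\mp1,b)$, with $|a|\ge|b|$. Here $a+b\ne0$, and
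$$v:=\operatorname{diag}(-1,3)u_1=\beta u_1+(\beta+1)u_2,\qquad\beta=\frac{3a-b}{a+b}\ge1 .$$
For $i\in I_1\cap I_2$, convexity and (3) give $(h_i-g)(v)\le-\Delta_{I_1}(v)$. Hence $H_{I_1}(v)\le g(v)$. An index in $I_0\cap I_1$ now shows that the whole arc from $u_1$ to $v$ lies in $U$. The remaining arc, from $v$ to $u_2$, has angle less than $\pi/2+3\pi/8$.

Fix a component of the complement of $U$, and parametrize the chord between its unit endpoints by $s\in[0,1]$. On the chord, the functions $a_i=h_i-g$, $i\in I_0$, are convex and nonnegative. There are $i,j\in I_0$ with $a_i(0)=0$ and $a_j(1)=0$. Choose $s_*$ with $a_i(s_*)=a_j(s_*)=:H$. For $0\le s<s_*$,
$$\min_{l\in I_0}a_l(s)\le Hs/s_*,\qquad\Delta_{I_0}\ge a_j(s)-a_i(s)\ge H(1-s/s_*).$$
Symmetric bounds hold for $s_*<s\le1$. On the chord, the $L^p$ norm of $\min_{l\in I_0}a_l$ is therefore at most that of $\Delta_{I_0}$.

Since the angle is at most $7\pi/8$, the same comparison holds on the arc, up to an absolute factor. Combining the components,
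$$\Big\|\big(\min_{l\in I_0}h_l-g\big)_+\Big\|_p\le C\|\Delta_{I_0}\|_p .$$
In the other direction, $g\le H_{I_0}+\tau_{I_0}+\lambda$ on the unit circle. Also $\|\tau_{I_0}\|_p\le C\|\Delta_{I_0}\|_p$, because $\mathcal R$ is a fixed finite set of invertible matrices. Letting $\lambda\to0$ proves (i). ∎

### Proof of Lemma 4.2

Suppose that $L\in\mathcal K_c(\mathbb R^d)$ is such that each $f_j+h_L$ is the support function of a set $L_j$. Then $L_j+M=K_j+L$. By translation equivariance, $g+h_L$ is the support function of the estimate at the corresponding sample of sets $L_j$. In particular, it is convex. We construct suitable sets $L$.

The claim is trivial for a radial segment, so assume that the segment spans a plane $\Pi$. Let $o$ be the unit vector in the direction of one of its interior points, and let $\pi$ be the orthogonal projection onto $\Pi^\perp$. The function
$$\psi(x)=\max\{2\langle s,x\rangle-|s|^2\langle o,x\rangle:\ s\in\Pi^\perp,\ |s|\le1\}$$
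is a support function, and it equals $|\pi x|^2/\langle o,x\rangle$ near $o$.

Fix $\lambda>0$. On $o^\perp$, the Hessian at $o$ of $f_j+\lambda|\cdot|+a\psi$ is
$$\nabla^2f_j(o)+\lambda\,\mathrm{Id}+2a\pi .$$
The quadratic form $\nabla^2f_j(o)$ vanishes on $\Pi$. For large $a$, this Hessian is therefore positive definite on $o^\perp$, for every $j$. By continuity and homogeneity, these $N$ functions are convex on a cone $\{\langle x,o\rangle>c'|x|\}$ with $0<c'<1$.

Take $c\in(c',1)$, and let $\chi(x)=(c|x|-\langle x,o\rangle)_+$. This support function vanishes near $o$. On $\{\langle x,o\rangle<c|x|\}$ it has the same Hessian as $c|x|$, so every $f_j+b\chi$ is locally convex there for large $b$.

Put $h_L=\lambda|\cdot|+a\psi+b\chi$. Each $f_j+h_L$ is locally convex outside the origin, and hence convex. It follows that $g+h_L$ is convex. Near $o$ in $\Pi$, we have $h_L=\lambda|\cdot|$. Thus $g+\lambda|\cdot|$ is locally convex at every interior point of the segment, and hence convex on it. Let $\lambda\to0$. ∎

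### Proof of Proposition 4.3

Steps 1 and 2 take place in $\mathbb R^3$, with coordinates $(x,y,z)$. Let $x_1,\dots,x_N$ be any positive numbers with $x_{l+1}\ge tx_l$. The number $t$ will be large in terms of $N$, $d$ and $\eta$, and all estimates are uniform over such sequences.

*Step 1: the tree.* Put
$$v_l=(x_l,1/x_l,1),\qquad v_J=\sum_{l\in J}v_l,\qquad c_J=v_J/|J|,\qquad D_J=\operatorname{diag}(v_J).$$
In the plane $z=1$, let $S_J$ be the segment from $c_{J^-}$ to $c_{J^+}$. Its midpoint is $c_J$. Let $\Gamma$ be the union of these segments. Let $Q_J$ be the open rectangle where $x$ and $y$ are within a factor $2$ of their values at $c_J$. Let $Q'_J$ be the closed rectangle defined with the factor $3/2$.

Choose an increasing function $\xi$ with $\xi(x_l)=l$ and $|\xi(x)-\xi(x')|\le|\log(x/x')|/\log t$. Consider the map $(x,y)\mapsto(\xi(x),\xi(1/y))$, and write $J=[a,b]$ and $J^-=[a,m]$. For large $t$, in the maximum norm:

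- the image of $Q_J$ lies within $1/4$ of the point $(b,a)$;
- the image of $S_J$ lies within $1/4$ of the broken line $B_J$ from $(m,a)$ through $(b,a)$ to $(b,m+1)$.

For the second assertion, note that $y$ is within a factor $2N$ of $1/x_a$ on the first half of $S_J$, and that $x$ is within a factor $2N$ of $x_b$ on the second half.

The line $B_J$ lies in the square $[a,b]^2$. It meets $[a,m]^2$ only at $(m,a)$, and $[m+1,b]^2$ only at $(b,m+1)$. Disjoint lattice paths are at distance at least one. It follows that:

- the rectangles $Q_J$ are pairwise disjoint;
- $Q_J$ meets no segment other than $S_J$ and the segment of the parent block of $J$;
- two distinct segments can meet only if one block is a half of the other.

Next put $x_*=(x_{N/2}\,x_{N/2+1})^{1/2}$ and $q=(x_*,1/x_*,1)$. Let $\ell$ be the line through $q$ and $c_O$. For large $t$ it has positive slope, so $(x-x_*)(y-1/x_*)\ge0$ on $\ell$. This product is negative on $S_J$ and on $Q_J$ for every $J\ne O$. Hence $\ell$ misses these sets and meets $\Gamma$ only at $c_O$.

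*Step 2: local linear maps.* Let $J'$ be the other half of the parent of $J$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. Associate with $J$ the triple
$$(v_{J^-},v_{J^+},v_{J'})\ \text{ if }1<|J|<N,\qquad(v_{J^-},v_{J^+},q)\ \text{ if }J=O,\qquad(v_J,\mathbf e_3,v_{J'})\ \text{ if }|J|=1 .$$
Apply $D_J^{-1}$ and let $t\to\infty$. The vectors $v_{J^-}$ and $v_{J^+}$ tend to $(0,1,\frac12)$ and $(1,0,\frac12)$, while $v_J$ becomes $(1,1,1)$. The direction of $v_{J'}$ tends to $\mathbf e_1$ or $\mathbf e_2$, and that of $q$ tends to $\mathbf e_3$. Each limiting triple is a basis, from a fixed finite list.

For large $t$, the triple $(b_1,b_2,b_3)$ of $J$ is therefore a basis. If $u\in Q_J$, the coordinates of $D_J^{-1}u$ are within a factor $4$ of one another. Hence the expansion $u=\sum_i\beta_ib_i$ satisfies
$$|\beta_i|\,b_i\le C_0u\quad\text{coordinatewise},\tag{4}$$
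with an absolute constant $C_0\ge2$.

Define a linear map $\Lambda_J:\mathbb R^3\to\mathbb R^N$ on this basis as follows. Each $v_I$ is sent to the indicator vector $\mathbf 1_I$, and $q$ or $\mathbf e_3$ is sent to $0$. Since $v_j\le v_I$ for $j\in I$, inequality (4) shows that $\varphi=\Lambda_J$ satisfies on $Q_J$
$$|\varphi_j(u)|\,v_j\le C_0u\quad\text{coordinatewise, for all }j.\tag{5}$$

By linear independence, $S_J$ meets the segment of its parent only at $c_J$. The formula
$$\varphi^\Gamma(\beta v_{J^-}+\beta'v_{J^+})=\beta\mathbf 1_{J^-}+\beta'\mathbf 1_{J^+}$$
thus defines a function on $\Gamma$. It agrees with $\Lambda_J$ on $S_J$ and on the segment of the parent of $J$. It satisfies (5) with constant $1$, because $u=\sum_j\varphi_j^\Gamma(u)v_j$ with nonnegative coefficients.

*Step 3: smooth extension.* Cover $\Gamma$ by finitely many discs in the positive quadrant, centered on $\Gamma$ and of radius at most $\rho$. Choose them so small that each disc has an associated map $\Lambda_J$ that satisfies (5) on it and agrees with $\varphi^\Gamma$ on its intersection with $\Gamma$. Require also that the disc miss $\ell$ unless $J=O$.

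Combine these maps with smooth nonnegative cutoffs, supported in the discs, whose sum is at most $1$ and equals $1$ on $\Gamma$. Call the result $\varphi^0$. Take smooth functions $0\le\theta_J\le1$, supported in $Q_J$ and equal to $1$ on $Q_J'$. Put
$$\varphi=\sum_J\theta_J\Lambda_J+\Big(1-\sum_J\theta_J\Big)\varphi^0 .$$
This function is smooth, has compact support in the positive quadrant and satisfies (5). It equals $\varphi^\Gamma$ on $\Gamma$ and $\Lambda_J$ on $Q_J'$. Its $N$ components coincide on $\ell$, since $\Lambda_Ov_O=\mathbf 1_O$ and $\Lambda_Oq=0$.

Write points of $\mathbb R^d$ as $(x,y,z,w)$. Let $0\le\chi\le1$ be smooth and compactly supported on $\mathbb R^{d-3}$, with $\chi(w)=1$ for $|w|\le1$ (and $\chi=1$ if $d=3$). Define
$$\varphi(x,y,z,w)=|z|\,\chi(w/z)\,\varphi(x/z,y/z,1),$$
with value $0$ for $z=0$. This function is even, homogeneous and smooth outside the origin. Extend $v_J$ and $q$ by zeros, and extend $D_J$ by diagonal entries equal to $|J|$. Property (i) is clear, and (5) gives
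$$|\varphi_j(x,y,z,w)|\le C_0\min\{|x|/x_j,\ |y|\,x_j,\ |z|\}.\tag{6}$$

*Step 4: property (ii).* If $j\notin J$, one of the first two bounds in (6) gives $\|\varphi_j\|_{\infty,J}\le2C_0/t$. This is at most $\eta$ for large $t$.

Let $j\in J$. By (6), $|\varphi_j\circ D_J|\le C_0N$ on the unit sphere. Classify a unit vector $u$ by the point $(x/z,y/z)$ associated with $D_Ju$.

If this point lies in $Q_I$ with $I\ne J$, one of the ratios $|u_1/u_3|$ and $|u_2/u_3|$ lies outside $(2N/t,\,t/(2N))$. For large $t$, these vectors have probability at most $N^{-2}/2$. With the sequence $(x_l)$ fixed, choose $\rho$ so small that the vectors whose point lies within $\rho$ of $\Gamma$ also have probability at most $N^{-2}/2$.

At all other unit vectors, only $\theta_J\Lambda_J$ contributes. The third coordinate of (4) then gives $|\varphi_j(D_Ju)|\le2C_0$. Thus $\|\varphi_j\|_{2,J}\le3C_0$.

*Step 5: property (iii).* All the $f_j$ are affine on $S_J$ and on $-S_J$. Lemma 4.2 and homogeneity give $e(J)\le e(J^-)+e(J^+)$.

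All the $f_j$ vanish on the plane spanned by $v_O$ and $q$. By the lemma and continuity, $g$ is convex on that plane. Hence $e(O)\ge0$.

Finally, let $V$ be the ball of radius $1/10$ centered at $o=(1,1,1,0)$. The functions $f_j\circ D_J$ are linear on $V$ and on $-V$. By the lemma, $\zeta=(g-f)\circ D_J$ is convex on each of these balls.

Let $m$ be the average of $|\zeta|$ on $V$. Jensen's inequality gives $\zeta\le2^dm$ on the concentric ball of half the radius. Averaging $\zeta(o)\ge2\zeta(u)-\zeta(2u-o)$ over the concentric ball of a quarter of the radius gives $\zeta(o)\ge-(2\cdot4^d+2^d)m$. By homogeneity, $m\le C\|\zeta\|_1$. The same argument applies at $-o$. Since $D_Jo=v_J$ and $f$ is even, the last inequality in (iii) follows. ∎

### Proof of Theorem 3.1

*Lower bound in (a).* Suppose that a $G$-equivariant estimator guarantees $r$. Let $N$ be the least power of two with $N\ge\min\{n/\alpha,1/\varepsilon\}$. Apply Proposition 4.3 with $\eta$ so small that $\eta^2\le1/N$ and $Cr\eta\le1/(2N)$.

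Draw the sample from the uniform law $P$ on $K_1,\dots,K_N$, whose mean is $M$. Put $Z_J=Ne(J)/|J|$. For every sample,
$$Z_O\ge0,\qquad Z_J\le\tfrac12(Z_{J^-}+Z_{J^+}).\tag{7}$$

The image of $P$ under $D_J$ has variance at most
$$\frac1N\sum_j\|\varphi_j\|_{2,J}^2\le(C^2+1)\frac{|J|}N .$$
By equivariance, the error at the transformed sample is $\|g\|_{2,J}$. Use the guarantee, together with Proposition 4.3(iii) for $f=0$. For a block of size $N2^{-k}$, this gives
$$\Pr\{|Z_J|>b_k\}\le\alpha,\qquad b_k=C_1r\,2^{k/2},\tag{8}$$
where $C_1$ depends only on $d$.

Let $P_l$ be the uniform law on the sets $K_j$ with $j\ne l$. Its image under $D_l$ has variance at most $\eta^2$. Its mean has support function $h_M+f$, where $f(v_l)=-1/N$. An error of at most $r\eta$ for this image law therefore forces $Z_l\le-1/2$.

If $N\ge1/\varepsilon$, then $P$ is an $\varepsilon$-contamination of $P_l$, so $\Pr\{Z_l>-1/2\}\le\alpha$. If $N\ge n/\alpha$, the sample avoids $K_l$ with probability at least $1-\alpha$, and conditionally on this event it is a sample from $P_l$. In both cases,
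$$\Pr\{Z_l>-1/2\}\le2\alpha.\tag{9}$$

Suppose first that $\alpha<\varepsilon/2$. Then $1/\varepsilon\le N<2/\varepsilon$, so $N\alpha<1$. By the union bound, some sample has $Z_l\le-1/2$ for every $l$. This contradicts (7), and hence $r_G=\infty$.

In general, truncate $Z_J$ to $[-b_k,b_k]$ when $|J|=N2^{-k}$. Let $a_k$ be the expectation of the truncated variable, averaged over the blocks of that size. Then $a_0\ge0$.

By (8), none of $Z_J,Z_{J^-},Z_{J^+}$ is altered by truncation outside an event of probability at most $3\alpha$. On that event, the truncated variables violate the second inequality in (7) by at most $2b_{k+1}$. Therefore
$$a_k\le a_{k+1}+6\alpha b_{k+1}.$$
Put $L=\log_2N$. Summing the geometric series gives $0\le a_L+21\alpha b_L$. By (9),
$$a_L\le-(1-2\alpha)\min\{\tfrac12,b_L\}+2\alpha b_L .$$
Thus $(1-2\alpha)\min\{\frac12,b_L\}\le23\alpha b_L$. Since $\alpha\le1/50$, this forces $b_L>1/2$, and then $b_L\ge1/(48\alpha)$. Finally, $b_L=C_1r\sqrt N$ and $N<2\min\{n/\alpha,1/\varepsilon\}$, so
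$$r\ge\frac1{48\sqrt2\,C_1}\max\Big\{\frac1{\sqrt{n\alpha}},\frac{\sqrt\varepsilon}\alpha\Big\}.$$

*Upper bound in (a).* Generate the sample by replacing each observation from $P$, independently with probability $\varepsilon$, by one from $Q$. Let $m$ be the stated subsample size. With probability at least $1-\alpha/2$, none of the first $m$ observations is replaced. By Chebyshev's inequality, the mean of $m$ observations from $P$ has error at most $\sigma(P)\sqrt{2/(m\alpha)}$ with probability at least $1-\alpha/2$. The bound follows from $1/m\le1/n+4\varepsilon/\alpha$.

*Upper bound in (b).* We use the median-of-means scheme [19, 6]. It needs an equivariant rule for $m$ inputs with the following property: if at least $5m/6$ inputs are within $\rho$ of a set $M$ in $\delta_2$, the output is within $3\rho$ of $M$. For similarities, Remark 2.1 provides such a rule.

For $d=2$, take $T_{k,0}$ with $k=\lceil m/3\rceil-1$. For $d=1$, take the $\delta_1$-median of [1], whose endpoints are the medians of the endpoints. In both cases, in each direction at least $m/3$ input support values lie weakly on each side of the output value $g(u)$. At least $m/6$ of the good inputs therefore satisfy $|h_i(u)-h_M(u)|\ge|g(u)-h_M(u)|$. Integrating the squares gives $\|g-h_M\|_2\le\sqrt6\,\rho$.

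Now form $m=\lceil\max\{72\log(1/\alpha),24\varepsilon n\}\rceil\le n$ disjoint groups of size $b=\lfloor n/m\rfloor$. Apply the rule to the group means, and put $\rho=\sigma(P)\sqrt{24/b}$. A group mean is farther than $\rho$ from $E_P$ with probability at most $b\varepsilon+1/24\le1/12$. By Hoeffding's inequality, this happens for more than $m/6$ groups with probability at most $e^{-m/72}\le\alpha$. Hence $3\sqrt{48m/n}$ is guaranteed.

*Lower bound in (b).* This is the usual two-point argument. Suppose that $T$ guarantees $r$. Let $P_s$ give mass $1-s$ to $\{0\}$ and mass $s$ to $\{\mathbf e_1\}$. Then $\delta_2(\{0\},E_{P_s})\ge\sqrt s\,\sigma(P_s)$.

Since $\sigma(P_0)=0$, the estimator returns $\{0\}$ at the sample consisting only of copies of $\{0\}$. For $s=\log(1/\alpha)/(2n)$, that sample has probability greater than $\alpha$ under $P_s$. Hence $r\ge\sqrt s$.

Also, $P_\varepsilon$ is an $\varepsilon$-contamination of $P_0$. Under $P_\varepsilon$, the estimate is therefore $\{0\}$ with probability at least $1-\alpha>\alpha$. Hence $r\ge\sqrt\varepsilon$. ∎

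### Proof of Theorem 3.2

*Attainment.* The general upper bound was noted after Definition 2.3. Let $k=\lfloor(n-1)/2\rfloor$.

For $d=1$, each support value of the $\delta_1$-median lies in the range of any $n-k$ sample values. For $d=2$, use Proposition 4.1(i) and the bound $\|\Delta_I\|_p\le\sum_{i,j\in I}\delta_p(K_i,K_j)$. For a group of similarities of some inner product, use Remark 2.1 with the Hausdorff metric of that inner product, which is equivalent to $d_H$.

*Part (a) for $d\ge3$.* Take $N\ge n$ in Proposition 4.3, and consider the sample $K_1,\dots,K_n$. Since $\sum_le(l)\ge e(O)\ge0$, some $l$ has $e(l)\ge0$.

Apply $D_l$ to the sample. The observations with $i\ne l$, of which there are at least $n-1$, have $\delta_p$-diameter at most $2\eta$. For each of them $f_i(v_l)=-1/N$, so its distance from the estimate is at least
$$\|g-f_i\|_{1,l}\ge\frac1{CN}.$$
As $\eta$ is arbitrary, the estimator does not resist one outlier.

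*Part (b).* If the condition numbers of the matrices in $G$ are bounded, the group $\{A/|\det A|^{1/d}:A\in G\}$ has compact closure. It then preserves an inner product, and $G$ consists of similarities. Otherwise, choose $A_k\in G$ with condition numbers tending to infinity.

Let $|\cdot|_k$ be a norm whose unit ball is a multiple of the image of the Euclidean ball under $A_k^\top$. Up to a factor depending only on $k$,
$$d_H(A_kK,A_kL)=\sup_{u\ne0}\frac{|h_K(u)-h_L(u)|}{|u|_k}.\tag{10}$$
Normalize these norms to have maximum $1$ on the unit sphere. A subsequence converges to a nonzero seminorm with nontrivial kernel. Choose $b_1\ne0$ in that kernel and $b_2$ outside it.

Let $X_k$ and $Y_k$ be the maxima of $|x|$ and $|y|$ on the ellipse $|xb_1+yb_2|_k\le1$. Then
$$Y_k|b_2|_k\le1+X_k|b_1|_k\le2X_k|b_1|_k ,$$
so $Y_k/X_k\to0$. Rescale the norms so that $X_kY_k=1$. Then $X_k\to\infty$.

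In the variables $s=x/X_k$ and $s'=y/Y_k$, the squared norm has the form $(s^2-2css'+s'^2)/(1-c^2)$ with $|c|<1$. Hence one of the two vectors $X_kb_1\pm Y_kb_2$ has norm at most $\sqrt2$. Passing to a subsequence and changing the sign of $b_2$ if necessary, we may assume that it is always the one with the plus sign.

Fix a power of two $N\ge n$ and a large $t$. Select and relabel $N$ terms so that the numbers $x_l=X_l$ satisfy $x_{l+1}\ge tx_l$. Construct $\varphi$ for this sequence as in Steps 1–3 of the proof of Proposition 4.3, but interpret $(x,y,z,w)$ as coordinates in a basis $b_1,b_2,b_3,\dots,b_d$.

On the support of $\varphi$, the quantity $|z|+|w|$ is bounded by a constant multiple of $|x|+|y|$. We can therefore take $b_3,\dots,b_d$ so short that, on this support and for every $l\le N$,
$$\tfrac12|xb_1+yb_2|_l\le|u|_l\le\tfrac32|xb_1+yb_2|_l .$$
In particular, $|v_l|_l<3$. Since $|xb_1+yb_2|_l\ge\max\{|x|/x_l,|y|x_l\}$, inequality (6) gives
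$$|\varphi_j(u)|\le\frac{2C_0}t\,|u|_l\qquad\text{for all }u\text{ and all }j\ne l .$$

Define $f_j$, $M$ and $K_j$ as before. The first two inequalities of Proposition 4.3(iii) rely only on Lemma 4.2, so they hold in any basis. For the sample $K_1,\dots,K_n$, some $l$ therefore has $e(l)\ge0$. For $i\ne l$, the function $g-f_i$ is then at least $1/N$ at $v_l$ or at $-v_l$.

Apply $A_l$ to the sample and use (10). Up to a common factor, the observations with $i\ne l$ have diameter at most $4C_0/t$, whereas each is at distance at least $1/(3N)$ from the estimate. Letting $t\to\infty$ shows that the estimator does not resist one outlier. ∎
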